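# On the Average Behavior of Interior Point Methods on a Fixed Polytope in Karmarkar Standard Form

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper studies linear programming in the model of Problem 2 of Shub (1987): the polytope is fixed, and averages are taken over the unit sphere of cost vectors. The polytope is any one in Karmarkar standard form,

$$S=\{x\in\mathbb R^n\mid Ax=0,\ e^Tx=1,\ x\ge0\},\qquad Ae=0,\quad e=(1,\dots,1)^T.$$

No nondegeneracy or conditioning is assumed of the real matrix $A$. Every polytope given by $n$ strictly satisfiable inequalities is affinely equivalent to such an $S$: divide each slack by $n$ times its value at the analytic center. The standard form thus serves to fix the metric, and with it the sphere.

We begin with an isolation theorem. With high probability the optimal vertex $x^*$ satisfies

$$c^T(x-x^*)\ \ge\ \frac{\|c\|_\infty}{\operatorname{poly}(n)}\cdot\frac{(x_i-x_i^*)^2}{x_i+x_i^*}\qquad\text{for all }x\in S\text{ and all }i,$$

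however small the positive coordinates of $x^*$ may be. It has two main consequences, both uniform in $A$.

* The average Euclidean total curvature of the central trajectory is $O(n^2\log n)$, and $O(n\log^2n)$ if $\dim S$ is bounded. For polytopes not in standard form the average can be exponential.
* An interior point algorithm finds the exact optimal vertex in $O(n^3\log^3n)$ real arithmetic operations on average, without knowing the optimal value. Up to logarithms this is the cost of one $n\times n$ Gaussian elimination.

We then turn to the two step counts in Shub's problem. Both have average $O(n\log(n/\varepsilon))$, for a fixed step parameter $\gamma\le1/2$. The fixed step count is unbounded whenever $\dim S\ge2$, and the line search count on a simplex is unbounded exactly when the dimension is at least 3. We do not determine the averages exactly. The paper closes with some problems.

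Deza *et al.* (2008) conjectured that the total curvature is always $O(n)$, the continuous Hirsch conjecture. Allamigeon *et al.* (2018) showed that it can be exponential. Dedieu *et al.* (2005) and De Loera *et al.* (2012) bound its average over the cells of an arrangement, which says little about a given cell. Theorem 2 gives a polynomial form of the conjecture, on average, for each single polytope in standard form.

The isolation lemmas of Mulmuley *et al.* (1987), Beier and Vöcking (2006), and Friedlander (2026) concern 0/1 vertices. The operation bounds of Vaidya (1990) and Vavasis and Ye (1996) involve the bit length or a condition number of $A$. A recent preprint (arXiv:2612.15390) announces a worst-case bound free of these, with exponent 50. Spielman and Teng (2004) randomize the constraint matrix. Kelner and Spielman (2006) and Bach *et al.* (2025) analyze simplex methods with a perturbed right-hand side, which is dual to our setting.

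## 1. The Isolation of the Optimal Vertex

Products and quotients of vectors are taken coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes absolute constants. We assume that $A$ has at most $n$ rows and that $\dim S\ge1$. Put

$$V=\{d\mid Ad=0\},\qquad W=\{d\in V\mid e^Td=0\},\qquad \Delta(x)=c^Tx-\min_{x'\in S} c^Tx'.$$

Let $E$ be the number of edges of $S$, so that $E\le\min(2^n,n^{\dim S-1})$.

DEFINITION. Let $\phi\ge1$. A cost $c$ is *$\phi$-random* if its coordinates are independent, have densities at most $\phi$, and have mean absolute value at most 1.

A standard Gaussian vector $g$ is 1-random. The quantities we average are unchanged by positive scaling of $c$, so this case gives the averages over the sphere. If $\|\bar c\|_\infty\le1$ and $0<\sigma\le1$, then $(\bar c+\sigma g)/2$ is $(1/\sigma)$-random. Hence small perturbations of an arbitrary cost are covered too.

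DEFINITION. If $c$ has a unique optimum $x^*$, let $K$ and $R$ be the least numbers $\ge1$ such that, for all $x\in S$ and all $i$,

$$\|c\|_\infty(x_i-x_i^*)^2\le K(x_i+x_i^*)\Delta(x),\tag{1}$$

$$\|c\|_\infty\|x-x^*\|_\infty\le R\,\Delta(x).\tag{2}$$

Clearly $K\le R$. We write $H=nK$. We call $c$ *$r$-sharp* if its optimum is unique and $\|x-x^*\|_\infty\le r\Delta(x)$ on $S$.

PROPOSITION 1. *A $\phi$-random cost fails to be $r$-sharp with probability at most $2E\phi/r$.*

*Proof.* Normalize the edge directions $d$ by $\|d\|_\infty=1$. Each $c^Td$ has density at most $\phi$. So, outside an event of probability $2E\phi/r$, all of them satisfy $|c^Td|\ge1/r$. Now write $x-x^*$ as a nonnegative combination of the edge directions at an optimal vertex $x^*$. Q.E.D.

This gives only an exponential bound on $R$. The next proposition lets us pay just its logarithm: as one cost coefficient varies, the corresponding optimal coordinate takes few orders of magnitude. Here we use that $e/n\in S$.

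PROPOSITION 2. *Let $M,r\ge1$ and $L=4nMr$. Fix $i$ and the coefficients $c_j\in[-M,M]$, $j\ne i$. Let $c(\theta)$ be the cost with $c_i=\theta$, and let $\xi$ be optimal for $c(M)$. If $|\theta|\le M$ and $c(\theta)$ is $r$-sharp with optimum $v$, then either $v_i=0$ or*

$$\xi_j/L\le v_i\le L\xi_j\quad\text{for some }j.$$

*Proof.* Let $\delta=\|v-\xi\|_\infty$, which we may assume positive. By sharpness and the optimality of $\xi$,

$$\delta/r\le c(\theta)^T(\xi-v)=c(M)^T(\xi-v)+(M-\theta)(v_i-\xi_i)\le(M-\theta)(v_i-\xi_i).$$

Thus $\delta/(2Mr)\le v_i-\xi_i\le\delta$. If $v_i\le2\xi_i$, take $j=i$. Otherwise

$$\delta/(2Mr)\le v_i\le2\delta.$$

By duality there is $s\ge0$ with $s^Tx=c(\theta)^T(x-v)$ on $S$. It vanishes on the support of $v$, and $x=e/n$ gives $e^Ts\le2nM$. Since $s^T\xi\ge\delta/r$, some $j$ has $v_j=0$ and $\xi_j\ge\delta/(2nMr)$. Also $\xi_j=|\xi_j-v_j|\le\delta$. This $j$ is as required. Q.E.D.

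THEOREM 1. *Let $S$ be in standard form, $c$ be $\phi$-random, and $0<p<1$. With probability at least $1-p$ the optimum is unique and*

$$K\le C\,n^3\phi\,p^{-2}\log(nE\phi/p),\qquad R\le18\,nE\phi\,p^{-2}.$$

*In particular $\log H\le C\log(n\phi/p)$ on this event.*

*Proof.* Put $M=3n/p$ and $r=6E\phi/p$. With probability at least $1-2p/3$, the cost is $r$-sharp and $\|c\|_\infty\le M$. Call such a cost regular. Put

$$m=2+n(2\log L+4),\qquad\Lambda=9nm\phi/p.$$

Fix $i$ and the other coefficients as in Proposition 2. For real $\theta$, let $h(\theta)$ be the $i$th coordinate of some optimum for $c(\theta)$. Any such choice is nonincreasing in $\theta$. Let $\Omega$ be the union of the intervals of radius $\log L+2$ about the points $\log\xi_j$, $\xi_j>0$. Define

$$G(0)=0,\qquad G(a)=2+\operatorname{length}\bigl(\Omega\cap(-\infty,\log a]\bigr)\quad(a>0).$$

Then $G\circ h$ is monotone with values in $[0,m]$. Apply the Hardy–Littlewood maximal inequality to its Stieltjes measure. For all $\theta$ outside a set of length $3m/\Lambda$,

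$$|G(h(\theta+\eta))-G(h(\theta))|\le\Lambda|\eta|\quad\text{for every }\eta.\tag{3}$$

The coefficient $c_i$ lies in the exceptional set with probability at most $p/(3n)$.

Suppose that $c=c(\theta)$ is regular and (3) holds. Let $|\eta|\le1/\Lambda$. Since $G$ jumps by 2 at zero, $h(\theta)$ and $h(\theta+\eta)$ are both zero or both positive. In the second case Proposition 2 shows that $\Omega$ contains the interval of radius 2 about $\log h(\theta)$. Then (3) gives $|\log h(\theta+\eta)-\log h(\theta)|\le\Lambda|\eta|$. In both cases

$$|h(\theta+\eta)-x_i^*|\le2\Lambda|\eta|\,x_i^*.$$

Compare any $x\in S$ with the chosen optimum $x'$ for $c(\theta+\eta)$:

$$\Delta(x)+\eta(x_i-x_i^*)\ge\Delta(x')+\eta(x_i'-x_i^*)\ge-2\Lambda\eta^2x_i^*.$$

If $x_i+x_i^*>0$, take $\eta=-(x_i-x_i^*)/(4\Lambda(x_i+x_i^*))$. This gives

$$(x_i-x_i^*)^2\le8\Lambda(x_i+x_i^*)\Delta(x).$$

A union bound over $i$ shows that $K\le8M\Lambda$ and $R\le Mr$ with probability at least $1-p$. Q.E.D.

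From now on $c$ is scaled so that $\|c\|_\infty=1$. If $x_i\ge3x_i^*$, then $x_i-x_i^*\ge(x_i+x_i^*)/2$. So (1) implies

$$x_i\le\max\bigl(3x_i^*,\,4K\Delta(x)\bigr)\qquad(x\in S).\tag{4}$$

## 2. The Curvature of the Central Trajectory

For $\mu>0$ let $x(\mu)$ minimize $c^Tx-\mu\sum\log x_i$ on $S$. The *total curvature* $\mathcal K$ is the length of the spherical curve $T/\|T\|$, $0<\mu<\infty$, where $T=dx/d\mu$.

THEOREM 2. *Let $S$ be in standard form, $c$ be $\phi$-random, and $0<p<1$. With probability at least $1-p$,*

$$\mathcal K\le C\,n\log(n\phi/p)\log(nE\phi/p).$$

*Hence the mean of $\mathcal K$ is at most $Cn\log(n\phi)\log(nE\phi)$. Its average over the sphere is at most $C\min(n^2\log n,\ n\dim S\,\log^2n)$.*

We split the trajectory into short curved pieces and long nearly straight ones, as do Vavasis and Ye (1996) and Allamigeon *et al.* (2022). Here the curved pieces are located by (1), and their curvature is bounded by counting zeros of analytic functions.

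First we collect some estimates. Write $x=x(\mu)$ and $s=\mu/x$, so that $s-c\perp W$. Testing this on $x-x^*$ and $x-e/n$ gives

$$\Delta(x)=n\mu-\mu\sum_i x_i^*/x_i,\qquad e^Ts\le n(n\mu+2).$$

Thus $\Delta(x)\le n\mu$, $x_i\ge x_i^*/n$, and $x_i\ge\min(\mu,1)/(2n^2)$. Together with (4), this yields

$$\frac1{2n^4}\le\frac{x_i}{\max(x_i^*,\mu)}\le4H\qquad(\mu\le n^2).\tag{5}$$

Let $D=\operatorname{diag}(x)$ and $U=D^{-1}W$. Let $\Pi$ be the orthogonal projection on $U$, and put $u=\Pi e$, $v=e-u$. A prime denotes differentiation in $\ell=\log\mu$. Differentiating $xs=\mu e$ once and twice gives

$$x'=xu,\qquad s'=sv,\qquad T=Du/\mu,\qquad T'=-2D\Pi(uv)/\mu.\tag{6}$$

Let $N=\{i\mid x_i^*<\mu\}$, with complement $B$ and indicator vector $1_N$. Put

$$w=1_N-u,\qquad\rho=\|w\|,\qquad\sigma=\max\{\|z_B\|\mid z\in U,\ \|z\|\le1\}.$$

Finally, let $\delta=\delta(\ell)$ be the distance from $\ell$ to the set $\{\log x_i^*\mid x_i^*>0\}$.

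LEMMA 1. *On the range $\mu\le n^2$:*

(i) $\int\rho^2\,d\ell\le Cn\log H$;

(ii) $\max(\rho^2,\sigma)\le H^Ce^{-\delta/2}$;

(iii) $\|Dz\|\le n^{3/2}R\mu\|z\|$ *for* $z\in U$, *and* $\|T\|\ge H^{-C}$.

*Proof.* (i) From $u^Tv=0$ and $u+v=e$ we get

$$\rho^2=\sum_Bu_i^2+\sum_Nv_i^2=\sum_Bu_i+\sum_Nv_i.\tag{7}$$

Integrate over a compact interval, one index at a time. While $i\in B$ its term is the derivative of $\log(x_i/x_i^*)$. While $i\in N$ it is the derivative of $\log(\mu/x_i)$. An index changes sides at most once, so by (5) it contributes $O(\log H)$.

(ii) Let $i\in B$, so that $\mu\le x_i^*e^{-\delta}$. If $y\in S$ and $\Delta(y)\le2n\mu$, then $y_i\le8Hx_i^*$ by (4). Hence, by (1),

$$|y_i-x_i^*|\le5Hx_i^*e^{-\delta/2}\le5nHx_ie^{-\delta/2}.\tag{8}$$

For $z\in U$ with $\|z\|\le1$, the points $x\pm Dz$ lie in $S$, and their values of $\Delta$ sum to at most $2n\mu$. Applying (8) to them bounds $\sigma$.

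Next, $a=e-x^*/x$ lies in $U$. By (8) on $B$ and (5) on $N$, we have $\|a-1_N\|\le H^Ce^{-\delta/2}$. Now $\sum_Nv_i=v^T(1_N-a)$ and $\sum_Bu_i\le n\sigma$. Since $\|v\|\le\sqrt n$, (7) bounds $\rho^2$.

(iii) The first claim is (2) applied to $x\pm Dz$. For the second, choose $j$ with $x_j^*=0$. Then $\Delta(x)\ge x_j/K$ by (1). As $\|a\|\le2n$,

$$2n\|u\|\ge u^Ta=e^Ta=\Delta(x)/\mu\ge1/(2n^4K).$$

Finally $\sqrt n\,\|T\|\ge c^TT=s^TT=\|u\|^2$. Q.E.D.

LEMMA 2. *Let $\mu=e^\ell\le n^2$ and $\max(\rho,\sigma)\le\kappa\le3\sqrt n$, with $\kappa>0$. Put $r=\log(1+1/(100\kappa))$. The part of the trajectory over $[\ell-r/4,\ \ell+r/4]$ has total curvature at most $C\log(nR)$.*

*Proof.* We continue the trajectory to the complex parameters $\mu\zeta$, where $\zeta=\exp\omega$ and $|\omega|<r$. The objects $x,D,\Pi,u,w,B,N$ stay fixed at $\mu$. Let $Q$ be diagonal with entries $\zeta$ on $B$ and 1 on $N$. For $z$ in the complexification of $U$, put

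$$\xi=Q\bigl(z-(1-\zeta^{-1})w\bigr),\qquad \tilde x=\zeta DQ^{-1}(e+\xi)=x+D\bigl((\zeta-1)u+\zeta z\bigr).$$

Then $\tilde x$ satisfies the linear equations of $S$. The centrality condition $\mu\zeta/\tilde x-c\perp W$ becomes

$$\Gamma(z):=\Pi\bigl(Q(e+\xi)^{-1}-e\bigr)=0.$$

Since $|\zeta^{\pm1}-1|\le1/(100\kappa)$, each of

$$\|(Q-I)\Pi\|,\quad\|\Pi(Q-I)\|,\quad\|(\zeta-1)w\|,\quad\|(1-\zeta^{-1})Qw\|$$

is at most $0.01$. Thus $\|\xi\|\le1/9$ on the ball $\|z\|\le1/10$. There the map $z\mapsto z+\Gamma(z)$ has derivative $\Pi-\Pi Q\operatorname{diag}(e+\xi)^{-2}Q\Pi$, whose norm is at most

$$0.0201+1.01^2\,(81/64-1)<1/2.$$

Also $Qe-e=(\zeta-1)(v-w)$ and $\Pi v=0$, so

$$\|\Gamma(0)\|\le0.01+1.01\cdot0.01/0.99<1/20.$$

The map is therefore a contraction of the ball, and its fixed point $z(\omega)$ is holomorphic in $\omega$. For real $\omega$ the vector $\tilde x$ is real and positive, so it equals $x(\mu\zeta)$.

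The tangent vector continues as $T(\omega)=D(u+z+dz/d\omega)/\mu$. By Cauchy's estimate and Lemma 1(iii), $\|T(\omega)\|\le Cn^2R$ for $|\omega|\le r/2$. For a real unit vector $g$, Jensen's formula bounds the number of zeros of $g^TT(\omega)$ in $|\omega|\le r/4$ by

$$\log_2\bigl(Cn^2R/|g^TT(0)|\bigr).$$

Since $\|T(0)\|\ge H^{-C}\ge(nR)^{-C}$, the mean of this over $g$ is at most $C\log(nR)$. By Crofton's formula, the total curvature of the arc is $\pi$ times the mean number of real zeros. Q.E.D.

*Proof of Theorem 2.* For $\mu\ge n^2$ we have $u=\Pi Dc/\mu$, so $\|u\|\le1/\mu$. By (6), $T'+2T=2D\Pi(u^2)/\mu$. Since $1/(2n^2)\le x_i\le1$, the unit tangent has speed at most $\|T'+2T\|/\|T\|\le4n^2/\mu$. This range contributes at most 4.

Now let $\mu\le n^2$. The speed is at most $\|T'\|/\|T\|$, and $\|uv\|\le\rho+\rho^2$. By (6) and Lemma 1 there are $1\le\delta_1\le\delta_2$, with $\delta_1=O(\log H)$ and $\delta_2=O(\log(nR))$, such that

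* $\max(\rho,\sigma)\le e^{-\delta/8}/100$ when $\delta\ge\delta_1$;
* the speed is at most $e^{-\delta/8}$ when $\delta\ge\delta_2$.

The set $\delta\ge\delta_2$ therefore contributes $O(n)$.

The set $\delta_1\le\delta\le\delta_2$ consists of at most $2n$ intervals on which $\delta$ is linear. On them Lemma 2 applies with $\kappa=e^{-\delta/8}/100$, and so $r\ge\delta/8$. Hence $O(n\log(2\delta_2))$ of its arcs cover this set.

The set $\delta\le\delta_1$ consists of at most $n$ intervals, and $\int(1+\rho)\,d\ell=O(n\log H)$ over it by Lemma 1(i). Cut it into $O(n\log H)$ intervals $I$ with $\int_I(1+\rho)\le10^{-3}$. Each contains a point where $(1+\rho)|I|\le10^{-3}$. At that point Lemma 2 applies with $\kappa=1+\rho$ and $r\ge1/(200\kappa)\ge5|I|$. So one arc covers $I$.

Altogether $\mathcal K\le Cn(\log H+\log(2\delta_2))\log(nR)$. Theorem 1 and $E\le2^n$ give the first assertion. Integration over $p$ gives the mean. Q.E.D.

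The standard form cannot be dropped. The example adapts the recursion of Allamigeon *et al.* (2018).

PROPOSITION 3. *For each $k\ge1$ there is a polytope in Euclidean space, given by $25k+21$ inequalities (some repeated), whose central trajectory has average total curvature at least $2^k/C$ over the unit sphere of costs.*

*Proof.* Let $t$ be large. Take the $m=5k+4$ inequalities

$$a_j,b_j\ge0\quad(0\le j\le k),\qquad a_0\le1,\qquad b_0\le t^{-2},$$

$$a_{j+1}\le a_j,\qquad a_{j+1}\le b_j,\qquad b_{j+1}\le t^{-2^{-j-1}}(a_j+b_j)\quad(0\le j<k),$$

and $3m$ further copies of $a_k\ge0$. Let $A_j,B_j$ be the maxima of $a_j,b_j$ subject to $a_0\le t^{\alpha-2}$, where $|\alpha|\le1$. Then $A_{j+1}=\min(A_j,B_j)$ and $B_{j+1}=t^{-2^{-j-1}}(A_j+B_j)$. As $t\to\infty$, $\log_t(A_jB_j)$ tends to $\alpha$ plus a constant, and $\log_t(A_j/B_j)$ tends to $f_j(\alpha)$, where

$$f_0=\alpha,\qquad f_{j+1}=2^{-j-1}-|f_j|.$$

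So the limit of $\log_tA_k$ has slopes alternating between 0 and 1 on $2^k$ equal intervals.

Take the cost $a_0$. The central point has $a_0\le4m\mu$. For any feasible point with $a_0\le4m\mu$, centrality shows that the ratios of its slacks to the central slacks sum to at most $8m$. Thus each central slack is within a factor $8m$ of its maximum on $\{a_0\le4m\mu\}$. That maximum is nonnegative, concave, and nondecreasing in $\mu$, so its logarithm has slope between 0 and 1 in $\ell$.

Centrality also shows that $da_0/d\mu$ is the $\ell$-derivative of the sum of the logarithms of the slacks. Average it over the $2^k$ intervals. For large $t$, it follows that $da_0/d\mu$ is alternately at least $3m$ and at most $m$ at $2^k$ points of $[t^{-3},t^{-1}]$.

Add a variable $z$ with $z\le1$ and $m$ copies of $z\ge0$. Use the cost $c_1a_0+c_2z$, with $c_1,c_2\in[1,2]$. At the corresponding parameters $dz/d\mu=(m+o(1))/c_2$. So the projection of the tangent on the $(a_0,z)$-plane turns $2^k-1$ times through an angle at least $1/C$.

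Finally, shrink the polytope by a factor $\eta$ in all other coordinates, and take a Gaussian cost. As $\eta\to0$, the tangent at each $\mu$ converges to this planar one. The event $c_1,c_2\in[1,2]$ has fixed positive probability, so Fatou's lemma finishes the proof. Q.E.D.

## 3. The Cost of an Exact Solution

THEOREM 3. *There is a deterministic algorithm which, given $S$ in standard form and a cost with a unique optimum, finds $x^*$ in*

$$O\bigl(n^3\log H\,\log^2(n\log H)\bigr)$$

*arithmetic operations and comparisons of real numbers. For a $\phi$-random cost the mean number is $O(n^3\log^3(n\phi))$.*

The algorithm works in the cone $V$, and drops a sign constraint once its variable is large. Variables are eliminated in a similar spirit by Ye (2005). The linear systems are maintained by Karmarkar's (1984) rank one updates. His count allows $\sqrt n$ updates per step, and Lemma 4 reduces this to a squared logarithm.

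A *run* has a threshold $L\ge10n$. It keeps a set $J$ of indices, a vector $y\in V$ with $y_J>0$, and stored values $\bar y_J$. Initially $J=\{1,\dots,n\}$ and $y=\bar y=e/(10n)$. After each change of $y$ we *refresh*: we reset $\bar y_i=y_i$ for each $i\in J$ with $|\log(y_i/\bar y_i)|>0.01$. Write $\|d\|_y^2=\sum_Jd_i^2/y_i^2$, and let $1_J/y$ be zero outside $J$. The run repeats three steps.

1. Minimize $\|d\|_{\bar y}$ over $d\in V$ with $e^Td=1$. If $d_J=0$, stop. Otherwise replace $y$ by $y+\theta d$, where $\frac1{20}\le\theta\|d\|_y\le\frac1{10}$.
2. Minimize $(c-1_J/y)^Td+\frac12\|d\|_{\bar y}^2$ over $d\in W$, and replace $y$ by $y+d$.
3. Remove from $J$ every $i$ with $y_i\ge L/2$.

Call $s$ *admissible* if it vanishes outside $J$ and $s-c\perp W$. The minimization in Step 2 produces the admissible vector $s_J=(1/y-d/\bar y^2)_J$, which minimizes $\|(\bar y(1/y-s))_J\|$ among admissible vectors.

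On stopping we compute this $s$. We accept the vector $d$ of Step 1 if $d\ge0$ and $s\ge0$. Then $d\in S$ and $s^Td=0$, so $d$ is optimal, whatever $L$ was.

For the analysis put $\hat c=c-(c^Tx^*)e$, $t=e^Ty$, and

$$F=\hat c^Ty+\sum_J\log(L/y_i),\qquad\Phi=2n\log(10nL).$$

Centrality is measured by

$$\lambda=\min_{s\text{ admissible}}\|(e-ys)_J\|=\max\{(c-1_J/y)^Td\mid d\in W,\ \|d\|_y\le1\}.$$

For nonnegative $y\in V$, (1) and (4) take the homogeneous form

$$(y_i-tx_i^*)^2\le K(y_i+tx_i^*)\,\hat c^Ty,\qquad y_i\le\max(3tx_i^*,\,4K\hat c^Ty).\tag{9}$$

LEMMA 3. *If $L\ge10^7n^2K\Phi$, the run accepts $x^*$ after at most $40\Phi$ complete iterations. Throughout, $\lambda\le0.21$, $y_J<L$, $t$ is nondecreasing, and $F$ is nonincreasing with values in $[0,\Phi]$.*

*Proof.* We show by induction that, at the start of each iteration,

$$\lambda\le0.1,\qquad F\le\Phi,\qquad0<y_J<L/2,\qquad tx_i^*\ge L/6\ \text{ for }i\notin J.\tag{10}$$

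This holds initially, as $s=c+10ne$ shows. By the last condition, $J$ contains every zero coordinate of the vertex $x^*$. So any $d\in V$ with $d_J=0$ is a multiple of $x^*$. Hence both minimization problems are nonsingular. If the run stops, then $d=x^*$ and $\|(e-ys)_J\|\le1.03\lambda<1$, so it accepts.

*Step 1.* Let $g=\hat c-1_J/y$ be the gradient of $F$. We have $g^Tx^*\le-\|x^*\|_y$, $d-x^*\in W$, and $\|d\|_y\le1.03\|x^*\|_y$. Therefore

$$g^Td\le-\|x^*\|_y+\lambda(\|d\|_y+\|x^*\|_y)\le-\tfrac34\|d\|_y.$$

With $\beta=\theta\|d\|_y$, the potential falls by at least $\frac34\beta-\beta^2\ge1/40$, and $t$ increases. Keeping the old admissible vector shows that now $\lambda\le0.1+0.11=0.21$.

*Step 2.* Work on the coordinates in $J$. Let $r=e-ys$ for the computed $s$, and let $b=(\bar y/y)^2$. Then $\|r\|\le0.22$, $|b_i-1|\le0.03$, and $d/y=br$. The new residual is $(e-b)r+br^2$, of norm at most $0.06$. The value $t$ is unchanged, and $F$ changes by

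$$\sum_J\bigl[(1-r_i)b_ir_i-\log(1+b_ir_i)\bigr]\le\sum_J(-b_i+0.7b_i^2)r_i^2\le0.$$

The two steps keep $0<y_J<L$, so $\hat c^Ty\le F\le\Phi$ at every stage.

*Feasibility.* We claim that any $y'\in V$ with $e^Ty'=t$, $y'_J\ge0$, and $\hat c^Ty'\le2\Phi$ is nonnegative. Otherwise the segment from $tx^*$ to $y'$ leaves the orthant at a point where some coordinate $i\notin J$ vanishes. There (9) gives $tx_i^*\le2K\Phi$, contrary to (10). In particular $y\ge0$, and so $F\ge\hat c^Ty\ge0$.

*Step 3.* Removal decreases $F$. If $i$ is removed, (9) gives $tx_i^*\ge L/6$. Let $d\in W$ have $\|d\|_y=1$ before the removal. Then $|\hat c^Td|\le\lambda+\sqrt n\le\Phi$, so $y\pm d\ge0$ by the claim. For a removed index, (9) gives first $y_i\pm d_i\le3tx_i^*$ and then

$$|y_i\pm d_i-tx_i^*|\le\sqrt{8K\Phi\,tx_i^*}\le tx_i^*/(200n).$$

Thus $|d_i|/y_i\le1/(100n)$. The removal therefore changes each of $\|d\|_y$ and $(c-1_J/y)^Td$ by at most $0.01$. Afterwards $\lambda\le0.07/0.99<0.1$, and (10) is restored.

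Since $F$ falls by at least $1/40$ in each iteration, the lemma follows. Q.E.D.

LEMMA 4. *Under the same hypothesis, the run resets $O(\Phi\log^2\Phi)$ stored values in all.*

*Proof.* Let $y^0,\dots,y^m$ be the successive values of $y$, so that $m\le80\Phi$. Let $J_k,F_k$ be the set and the potential when $y^k$ is formed. We claim that, for $j<k$,

$$\sum_{i\in J_k}\min\bigl(1,\log^2(y_i^j/y_i^k)\bigr)\le6(F_j-F_k)+1.\tag{11}$$

Choose $s$ admissible for $y^k$ so that $r=(e-y^ks)_{J_k}$ has norm at most $0.21$. Then $s\ge0$. On $V$ we have $s^Td=\hat c^Td+(s^Tx^*)\,e^Td$. For $d=y^j-y^k$ we have $e^Td\le0$, hence $\hat c^Td\ge s^Td$.

Put $q_i=y_i^j/y_i^k-1$ and $\psi(q)=q-\log(1+q)$. The terms of $F_j$ outside $J_k$ are nonnegative, so

$$F_j-F_k\ge\sum_{J_k}\bigl(\psi(q_i)-r_iq_i\bigr)\ge\tfrac12\sum_{J_k}\psi(q_i)-2\|r\|^2.$$

Here we used Young's inequality $2r_iq_i\le\psi(q_i)+\psi(-2r_i)$ and $\psi(-2r_i)\le4r_i^2$. Since $3\psi(q)\ge\min(1,\log^2(1+q))$, (11) follows.

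We finish with the dyadic argument of Rademacher and Menshov; compare Lee and Vempala (2021). There are $\nu=O(\log\Phi)$ lengths of dyadic intervals in $[0,m]$. Summing (11) over all these intervals gives at most $\nu(6\Phi+m)$.

The time between two successive settings of $\bar y_i$ is a union of at most $2\nu$ dyadic intervals, over which $\log y_i$ changes in total by more than $0.01$. By the Cauchy–Schwarz inequality, their terms with index $i$ contribute at least $10^{-4}/(2\nu)$ to the sum. Different resets use different terms. So there are $O(\nu^2\Phi)$ resets. Q.E.D.

*Proof of Theorem 3.* Let the columns of $Z$ be a basis of $W$. Maintain the inverse of $Z^T\operatorname{diag}(1_J/\bar y^2)Z$. The initial computation costs $O(n^3)$ operations. Each reset or removal is a rank one change and costs $O(n^2)$, as does each minimization. The number $\theta$ is found from $\max_J|d_i/y_i|$ by $O(\log n)$ halvings, comparing squares. So a run satisfying the hypothesis of Lemma 3 costs $O(n^2\Phi\log^2\Phi)$.

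Make runs with $L=(10n)^{2^j}$, $j=0,1,\dots$. Abandon a run if it exceeds that budget, divides by zero, loses $y_J>0$, or stops without accepting. The hypothesis holds once $\log L\ge C\log H$, and the budgets grow geometrically. This proves the first bound. The second follows from Theorem 1. Q.E.D.

## 4. The Step Counts of the Projective Rescaling Algorithm

Karmarkar's algorithm starts at $e/n$ and uses the shifted cost $\hat c$, for which $\hat c^Tx=\Delta(x)$ on $S$. With $D=\operatorname{diag}(x)$, let $\tau$ be the projection of $D\hat c$ on the null space of $AD$, and let $\eta=\tau-(\Delta(x)/n)e$. The fixed step goes to the point of $S$ proportional to $D(e-\gamma\eta/\|\eta\|)$. The line search minimizes

$$f(x)=n\log\hat c^Tx-\sum_i\log x_i$$

in the same direction. As in Shub (1987), $S_d(c,\varepsilon)$ and $S_s(c,\varepsilon)$ are the numbers of steps these two rules need to come within $\varepsilon$ of an optimal point.

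We use three known facts.

* For $0<\gamma\le1/2$ the fixed step lowers $f$ by at least $\gamma-\gamma^2/(2-2\gamma)\ge\gamma/2$, by the standard form of Karmarkar's (1984) estimate. So the line search lowers it by at least $1/4$.
* In the projective coordinates $x/\Delta(x)$, the function $f$ is a logarithmic barrier (Bayer and Lagarias, 1991). So it is strictly unimodal on lines.
* The minimizers of $\|D^{-1}r\|$ over a fixed affine subspace stay bounded as $D$ ranges over positive diagonal matrices (Stewart, 1989).

THEOREM 4. *Let $S$ be in standard form, $0<\gamma\le1/2$, and $0<\varepsilon<1$.*

(i) *The averages of $S_d$ and $S_s$ over the sphere are at most $C\gamma^{-1}n\log(n/\varepsilon)$ and $Cn\log(n/\varepsilon)$.*

(ii) *If $\dim S\ge2$, then $S_d(\cdot,\varepsilon)$ is unbounded for all small $\varepsilon$.*

(iii) *On the simplex ($A=0$), $S_s(\cdot,\varepsilon)$ is unbounded for all small $\varepsilon$ if $n\ge4$. It is bounded for every $\varepsilon$ if $n\le3$.*

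*Proof.* (i) Since $e/n$ maximizes $\sum\log x_i$, after $k$ fixed steps $\Delta\le2\exp(-k\gamma/(2n))$. The same holds for the line search with $\gamma=1/2$. Summing (1) gives $\|x-x^*\|^2\le2K\Delta(x)$. By Theorem 1 the average of $\log K$ is $O(\log n)$.

(ii) Consider either rule, and a nonconstant cost $c^0$ with at least two optimal vertices whose orbit stays in the interior. The vector $r=D\tau/\|\tau\|^2$ minimizes $\|D^{-1}r\|$ subject to $Ar=0$ and $\hat c^Tr=1$, so it is bounded. The next iterate is a positive multiple of $x-\theta r$, with $0<\theta<\Delta(x)$. The steps thus have length $O(\Delta(x))$, and the orbit converges.

Hence some optimal vertex $v$ has distance $\varepsilon_0>0$ from the orbit. Let $c\to c^0$ through costs whose unique optimum is $v$. Each iterate is continuous in $c$ at $c^0$; for the line search this follows from unimodality. So the step count tends to infinity when $\varepsilon<\varepsilon_0$. Fixed steps always stay in the interior, and a cost minimized on an edge proves (ii).

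(iii) On the simplex the search is over the points proportional to $x(e-\theta a)$, where $a=\hat cx/\Delta(x)$.

For $n\ge4$ take $c^0=(0,\dots,0,1,2)$, and let $\alpha,\beta$ be the two nonzero entries of $a$. They sum to 1 and initially differ. While they differ, the search segment ends at a nonoptimal point, so the next iterate is interior. The new entries are equal only if $\theta=1$. But there

$$df/d\theta=(2-n)(\alpha^2+\beta^2)/(2\alpha\beta)\ne0.$$

So the orbit stays in the interior, and the argument of (ii) applies.

For $n=2$ one step suffices. For $n=3$ we may take $\hat c=(0,b,1)$ with $0\le b\le1$. If $b=0$, the first search reaches the optimal edge. Otherwise $\theta=1$ gives a point proportional to $(1+b,1,b)$, so $\exp f\le8b^2$ after one step. On the other hand,

$$\exp f(x)=\frac{(bx_2+x_3)^3}{x_1x_2x_3}\ge b^2(x_2+x_3).$$

After $k$ further steps $x_2+x_3\le8\exp(-k/4)$, whatever $b$ is. Q.E.D.

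## 5. Problems

*Problem 1.* Is the average total curvature $O(n)$ for every polytope in standard form? The factor $\log E$ in Theorem 2 comes only from Jensen's formula, and we have no matching lower bound.

*Problem 2.* What is the true order of the largest averages of $S_d$ and $S_s$ over polytopes in standard form in $\mathbb R^n$? Is $S_s$ unbounded on every polytope of dimension at least 3?

*Problem 3.* Can the average in Theorem 3 be reduced, up to logarithms, to the cost of matrix multiplication?
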